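# The Bit Cost of Unbiased Quantisation Inside a Convex Constraint Set, With an Application to Push-Sum Optimisation Over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** directed networks | distributed constrained optimisation | exchangeable pairs | lower bounds | quantised communication

## ABSTRACT

Quantised algorithms for constrained optimisation commonly project an iterate onto the feasible set and then round it without bias. Rounding can push the iterate back out of the set. We determine the worst-case number of bits needed to prevent this. For every compact convex set in $\mathbb R^d$ and every $\theta\in(0,1)$, we construct a quantiser whose outputs all lie in the set and which is unbiased on a copy of the set shrunk by the factor $\theta$ about a suitable centre. Its expected message length is at most $\frac d2\log_2\frac1{1-\theta^2}$, up to additive logarithmic terms. For the Euclidean ball, $\frac{d-1}2\log_2\frac1{1-\theta^2}$ bits are necessary. Thus, up to these terms and one dimension, no convex set is harder to quantise than the ball. The proof rests on an information inequality for exchangeable pairs. We then give a push-sum algorithm, with exactly transmitted scalar weights, whose messages and gradient queries are always feasible. With a fixed number of bits per coordinate, its error floor is asymptotically optimal as $d\to\infty$, in the worst case, among schemes that average feasible messages decoded without memory. The quantisers use variable-length codes, and we do not claim that they are computationally efficient.

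## 1 | Introduction

Distributed constrained optimisation under limited bandwidth places two demands on a message. It should be unbiased, so that rounding errors average out. It should also be feasible, because a loss may be undefined outside the constraint set.

The QPS-DADAM algorithm of Lü et al. [1] addresses these demands in turn. Each agent projects onto the constraint set $\mathcal X$ and then rounds the result at random to a grid. Gradients are evaluated at weighted sums of the rounded points, and the convergence statement concerns time averages of these sums. However, rounding undoes the projection. If $\mathcal X$ is the unit ball and $x$ is a boundary point off the grid, then $\mathbb E\|Q(x)\|^2>1$, so the message is infeasible with positive probability.

No countable codebook repairs this on the whole ball when $d\ge2$, since a feasible unbiased quantiser must reproduce every extreme point exactly. The inputs must therefore be confined to a smaller copy of $\mathcal X$. We ask how large that copy can be for a given number of bits, and whether some shapes are much more expensive than others.

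**Literature review:** Push-sum optimisation was analysed by Nedić and Olshevsky [2] and combined with quantised differences by Taheri et al. [3]. Reisizadeh et al. [4] and Doan et al. [5] controlled the noise of directly quantised states by damping the consensus step.

The cost of unbiased quantisation is well understood in Euclidean geometry. Safaryan et al. [6] showed that relative variance $\omega$ requires $\frac d2\log_2(1+1/\omega)$ bits. Gandikota et al. [7] built unbiased quantisers from point sets whose convex hull contains the ball, and determined the order of their cost. Mayekar and Tyagi [8] treated gradient quantisation in $\ell_p$ geometries.

For general sets, the best bounds known to us come from convex geometry. A polytope lying between $\mathcal X$ and a copy shrunk by $\theta$ gives a feasible unbiased quantiser, whose message names one vertex. The resulting costs are as follows.

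| Sets | Range | Bits | Source |
|---|---|---|---|
| Symmetric | small $\theta$ | $O(d\theta^2\log(1/\theta)+\log d)$ | Barvinok [9] |
| All | small $\theta$ | $O(d\theta+\log d)$ | Naszódi [10] |
| All | $\theta\ge1/2$ | $\frac{d-1}2\log_2\frac1{1-\theta}+O(d)$ | Naszódi et al. [11] |

These codes have fixed length, whereas we bound the expected length for every input. Section 5.2 shows that our bound is false for fixed-length codes.

Our contributions are the following.

1. Every compact convex set admits a feasible unbiased quantiser of expected length $\frac d2\log_2\frac1{1-\theta^2}$ plus logarithmic terms (Theorem 1). For small $\theta$, this lowers the leading term for general sets from $d\theta$ to $d\theta^2$ and removes the factor $\log(1/\theta)$ for symmetric sets. For fixed $\theta$, it replaces the unspecified $O(d)$ term by the exact coefficient of $d$.
2. For the ball, the same expression with $d-1$ in place of $d$ is a lower bound, even with shared randomness (Theorem 2). The Euclidean cost is therefore the worst-case cost over all convex sets, and over all norms (Corollary 1), up to one dimension and logarithmic terms.
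3. A push-sum algorithm with these quantisers keeps every message and gradient query feasible (Theorem 3). In high dimension, its error floor matches a lower bound for all schemes that average feasible messages decoded without memory (Theorem 4).

**Origin of the techniques:** The main tool, Lemma 3, bounds the mutual information of an exchangeable pair satisfying Stein's linear regression condition [12]. We have not seen it elsewhere. The closest results we know concern distribution-preserving compression [13] and information-constrained transport with a Gaussian marginal [14]. Its proof perturbs a measure by linear tilts, as in Eldan's stochastic localisation [15]. Converting relative entropy into message length follows the idea of Harsha et al. [16], and the use of $\varepsilon$-nets follows Naszódi [10]. The lower bounds use a standard rate–distortion argument.

**Organisation:** Section 2 formulates the problem and Section 3 presents the algorithm. Section 4 states the results, Section 5 gives examples and Section 6 concludes. All proofs are in the Supporting Information.

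**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B_R^d$ is the ball of radius $R$, and $\Pi$ is Euclidean projection. We write $\log$ for $\log_2$. Relative entropy $D(\cdot\|\cdot)$ and mutual information $I$ are in bits unless stated otherwise. Put

$$\Psi_d(\theta)=\frac d2\log\frac1{1-\theta^2},\qquad B_d(\theta)=\Psi_d(\theta)+\log d+5\log\bigl(1+\Psi_d(\theta)\bigr)+C_0,$$

where $C_0$ is a sufficiently large absolute constant.

## 2 | Problem Statement

### 2.1 | Problem Formulation

As in [1], $n$ agents seek to solve

$$\min_{x\in\mathcal X}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Let $x^*$ be a minimiser and $f^*=f(x^*)$.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb B_R^d$ is nonempty, compact and convex.

**Assumption 2.** Each $f_i$ is convex and $G$-Lipschitz on $\mathcal X$. A query at $z\in\mathcal X$ returns a random vector of norm at most $G$ whose conditional mean is a subgradient of $f_i$ at $z$.

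**Remark 2.1.** Nothing is assumed outside $\mathcal X$, so an infeasible query is not permitted. This covers, for example, a cost obtained by running a plant at an operating point that must respect its physical limits.

### 2.2 | Network Structure

**Assumption 3.** The network is fixed, directed and strongly connected. Its weight matrix $A$ is column-stochastic with positive diagonal, and $A_{ij}>0$ exactly when $j$ sends to $i$.

Let $a$ be the smallest positive entry of $A$, and put

$$\delta=\inf_{t\ge0}\min_i[A^t\mathbf 1]_i,\qquad \kappa=\frac{n^2}{a\delta}.$$

It is standard that $0<\delta\le1$ [2].

## 3 | Algorithm Design

### 3.1 | Feasible Random Quantisers

**Definition 1.** A *quantiser* $Q$ consists of a finite prefix-free set of binary strings, a randomised encoder that chooses a string, and a decoder that maps each string to a point of $\mathbb R^d$.

- It is *feasible* for $\mathcal X$ if every decoded point lies in $\mathcal X$.
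- It is *unbiased on* $\mathcal Y$ if $\mathbb EQ(x)=x$ for every $x\in\mathcal Y$.
- Its *cost* is the supremum over $x\in\mathcal Y$ of the expected length of the string.

For a centre $c\in\mathcal X$ and $\theta\in(0,1)$, the shrunken set is

$$\mathcal X_\theta=c+\theta(\mathcal X-c)\subseteq\mathcal X.$$

### 3.2 | The Feasible Quantised Push-Sum Algorithm

The algorithm uses the centre $c$ and the quantiser $Q$ of Theorem 1(b) below. The damping parameter $\gamma$ plays the same role as in [4, 5].

**ALGORITHM 1 | Feasible quantised push-sum.**

**Input:** horizon $T$, ratio $\theta$, damping $\gamma\in(0,1]$, step size $\alpha>0$.

**Initialise:** $x_{i,0}=c$ and $y_{i,0}=1$.

For $t=0,\dots,T-1$, each agent $i$ does the following.

1. Draw $q_{i,t}=Q(x_{i,t})$ with fresh private randomness, and broadcast its string together with $y_{i,t}$.
2. Compute
$$y_{i,t+1}=(1-\gamma)y_{i,t}+\gamma\sum_jA_{ij}y_{j,t},$$
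$$z_{i,t+1}=\frac{(1-\gamma)y_{i,t}x_{i,t}+\gamma\sum_jA_{ij}y_{j,t}q_{j,t}}{y_{i,t+1}}.$$
3. Query $f_i$ at $z_{i,t+1}$, obtain $g_{i,t+1}$, and set
$$x_{i,t+1}=\Pi_{\mathcal X_\theta}\bigl[z_{i,t+1}-\alpha g_{i,t+1}/y_{i,t+1}\bigr].$$

**Output:** $\bar q_i=\frac1T\sum_{t=0}^{T-1}q_{i,t}$.

Every $z_{i,t+1}$ is a convex combination of points of $\mathcal X$, so every query is feasible. As in [1], the scalar weights $y_{i,t}$ are sent exactly and are not counted in the cost.

### 3.3 | Comparison With the QPS-DADAM Algorithm

Algorithm 1 replaces the grid by a feasible quantiser, and it projects the push-sum ratio instead of the numerator. It omits locally adapted step sizes, which can move the limit away from the minimiser [17]. Our proofs do not use the convergence statements of [1].

Both algorithms form their estimates from the transmitted points. The following class captures this feature under the requirement of feasibility.

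**Definition 2.** A *feasible averaging scheme with $b$ bits* is a distributed algorithm with the following properties.

1. Each message is a string from a prefix-free code and has expected length at most $b$.
2. Each message is decoded to a point of $\mathcal X$. The code and the decoder may depend on the sender, the time and shared randomness independent of the losses, but on nothing else.
3. The estimate is a convex combination of decoded points, with nonrandom weights that do not depend on the losses.

The encoders are unrestricted and need not be unbiased. Algorithm 1 belongs to this class, since its weights $y_{i,t}$ carry no information about the losses.

## 4 | Bit Cost and Convergence Analysis

### 4.1 | Auxiliary Lemmas

We use the following known results.

**Lemma 1.** [18]

(a) *For probability measures $\rho,\mu$ and bounded $g$, we have $D(\rho\|\mu)\ge\mathbb E_\rho g-\log\mathbb E_\mu2^g$.*

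(b) *For a finite channel $K$ with rows $K_i$ and input law $p$, the mutual information $I(p,K)$ is continuous, concave in $p$ and convex in $K$. Moreover, $\max_pI(p,K)=\min_\mu\max_iD(K_i\|\mu)$.*

(c) *Let $S$ be independent of $U$. Given $S$, let $M$ belong to a prefix-free code, and let $Y$ be a function of $(M,S)$. Then $I(U;Y)$ is at most the expected length of $M$.*

**Lemma 2.** [19] *There is an absolute constant $C$ with the following property. For every probability measure $\mu$ on a finite set $\mathcal S\subset\mathbb R^d$ and every integer $k\ge1$, some subset of $\mathcal S$ with at most $Cdk2^k$ points meets every closed half-space of measure at least $2^{-k}$.*

### 4.2 | Supporting Lemmas

The first lemma treats a random input and is the core of the paper.

**Lemma 3.** *Let $p$ be a finitely supported probability measure on $\mathbb R^d$ with mean $m$, and let $\theta\in[0,1)$. There is an exchangeable pair $(X,Y)$, each with law $p$, such that*

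$$\mathbb E[Y\mid X]=m+\theta(X-m),\qquad I(X;Y)\le\Psi_d(\theta). \tag{2}$$

*Proof.* Given in Section S1. □

**Remark 4.1.** The bound in (2) is the mutual information of two standard Gaussian vectors with correlation $\theta$. It does not depend on the number, positions or weights of the atoms of $p$.

The next two lemmas pass from a random input to every input, and from relative entropy to message length.

**Lemma 4.** *Let $\mathcal S\subset\mathbb R^d$ be finite and $\theta\in(0,1)$. There are $c\in\operatorname{conv}\mathcal S$ and a probability measure $\mu$ on $\mathcal S$ such that every point of $c+\theta(\operatorname{conv}\mathcal S-c)$ is the mean of some $\rho$ with $D(\rho\|\mu)\le\Psi_d(\theta)$.*

*Proof.* Given in Section S2. □

**Lemma 5.** *Let $\mu$ be a probability measure on a finite set $\mathcal S\subset\mathbb R^d$, and let $b\ge0$. Let $\mathcal Y$ be the set of means of all $\rho$ with $D(\rho\|\mu)\le b$. Some quantiser with decoded points in $\mathcal S$ is unbiased on $\mathcal Y$ and has cost at most $b+\log d+5\log(1+b)+C_1$, where $C_1$ is an absolute constant.*

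*Proof.* Given in Section S3. □

Both lower bounds follow from one estimate on the sphere.

**Lemma 6.** *Let $d\ge2$, let $U$ be uniform on the unit sphere, and let $Y$ take values in $\mathbb B_1^d$. If $\mathbb E\langle U,Y\rangle\ge\theta$ for some $\theta\in(0,1)$, then $I(U;Y)\ge\Psi_{d-1}(\theta)$.*

*Proof.* Given in Section S4. □

### 4.3 | Main Results

**Theorem 1.** *Let Assumption 1 hold and let $\theta\in(0,1)$.*

(a) *There are a centre $c\in\mathcal X$ and a quantiser that is feasible for $\mathcal X$, is unbiased on $\mathcal X_\theta$, and has cost at most $B_d(\theta)$.*

(b) *At cost at most $B_{d+1}(\theta)$, the centre and the quantiser can be chosen so that, in addition,*

$$\mathbb E\|Q(x)-x\|^2\le4(1-\theta)R^2\qquad\text{for all }x\in\mathcal X_\theta. \tag{3}$$

*If $\mathcal X=-\mathcal X$, one can take $c=0$ in both parts.*

*Proof.* Given in Section S5. □

**Theorem 2.** *Let $d\ge2$, $\mathcal X=\mathbb B_R^d$ with $R>0$, and $\theta\in(0,1)$. For any centre $c$, every quantiser that is feasible for $\mathcal X$ and unbiased on $\mathcal X_\theta$ has cost at least $\Psi_{d-1}(\theta)$. This remains true with countable codes and with shared randomness independent of the input.*

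*Proof.* Given in Section S6. □

**Remark 4.2.** The ratio of the two bounds tends to one whenever $d\to\infty$ and $\Psi_d(\theta)/\log d\to\infty$. In particular, fix a budget of $\beta>0$ bits per coordinate. The largest ratio $\theta$ achievable for all compact convex sets tends to $\sqrt{1-4^{-\beta}}$ as $d\to\infty$.

**Corollary 1.** *For every norm on $\mathbb R^d$ and every $\theta\in(0,1)$, some quantiser of cost at most $B_d(\theta)$ is unbiased on the unit ball of that norm and always returns a vector of norm at most $1/\theta$.*

*Proof.* Apply Theorem 1(a), with $c=0$, to the ball of radius $1/\theta$. □

**Remark 4.3.** Suppose that a convergence guarantee assumes only unbiased stochastic gradients bounded by $G$ in some norm. By Corollary 1, it remains valid for quantised gradients with $G/\theta$ in place of $G$, whatever the norm.

**Theorem 3.** *Let Assumptions 1–3 hold with $G,R>0$, and let $\theta\in(0,1)$. Run Algorithm 1 with*

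$$\gamma=\min\bigl\{1,((1-\theta)T)^{-1/2}\bigr\},\qquad\alpha=\frac RG\sqrt{\frac\gamma T}.$$

*All messages and queries are feasible, each quantised message has expected length at most $B_{d+1}(\theta)$, and every agent $k$ satisfies*

$$\mathbb Ef(\bar q_k)-f^*\le(1-\theta)\bigl(f(c)-f^*\bigr)+8\kappa GR\max\left\{\frac1{\sqrt T},\Bigl(\frac{1-\theta}T\Bigr)^{1/4}\right\}. \tag{4}$$

*Proof.* Given in Section S7. □

**Theorem 4.** *Let $d\ge2$ and $\mathcal X=\mathbb B_R^d$ with $R>0$. Consider any feasible averaging scheme with $b$ bits, on any network and with any horizon. There is a unit vector $u$ such that, for the losses $f_i(x)=-G\langle u,x\rangle$, its estimate $\bar q$ satisfies*

$$\mathbb Ef(\bar q)-f^*\ge\Bigl(1-\sqrt{1-4^{-b/(d-1)}}\Bigr)\bigl(f(0)-f^*\bigr). \tag{5}$$

*Proof.* Given in Section S6. □

**Remark 4.4.** With $b=\beta d$ and $d\to\infty$, the floors in (4) and (5) both tend to the fraction $1-\sqrt{1-4^{-\beta}}$ of the gap at the centre. The lower bound concerns averages of feasible transmitted points. It does not cover decoders with memory, such as the one in [3], or estimates that extrapolate from the messages.

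**Remark 4.5.** For $T\ge2$, taking $\theta=1-1/T$ in (4) gives error $O(1/\sqrt T)$ with $\frac{d+1}2\log T$ bits plus logarithmic terms. For comparison, the default grid schedule in [1] uses about $\frac32d\log t$ bits at time $t$. Conversely, (5) and the inequality $1-\sqrt{1-s}\ge s/2$ show that error $C'GR/\sqrt T$ requires

$$b\ge\frac{d-1}4\log T-\frac{d-1}2\log(2C').$$

For this particular rate, a factor of about two remains between our bounds.

## 5 | Worked Examples

### 5.1 | Fixed Budgets

The table evaluates the high-dimensional limits in Remarks 4.2 and 4.4. The ratios are achievable for every convex set and cannot be improved for the ball.

| Bits per coordinate $\beta$ | Ratio $\theta$ | Relative error floor $1-\theta$ |
|---|---|---|
| 0.1 | 0.360 | 0.640 |
| 1 | 0.866 | 0.134 |
| 2 | 0.968 | 0.032 |
| 4 | 0.998 | 0.002 |

### 5.2 | Fixed-Length Codes Do Not Suffice

We use DeVore's incoherent vectors [20]. Fix $k\ge3$, let $q>2k$ be prime, and put $d=q^2$. For each polynomial $h$ of degree at most $k$ over $\mathbb F_q$, let $v_h$ be the indicator vector of its graph, divided by $\sqrt q$. These $q^{k+1}$ unit vectors have pairwise inner products in $[0,k/q]$. Take $\mathcal X=\operatorname{conv}\{\pm v_h\}$ and $\theta=2k/q$.

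Suppose that a feasible quantiser is unbiased on $\mathcal X_\theta$. The convex hull of its decoded points contains $(1-\theta)c\pm\theta v_h$. Hence, for each $h$, some decoded point $y$ has $|\langle y,v_h\rangle|\ge\theta$.

Write $y=\sum_h\lambda_hv_h$ with $\sum_h|\lambda_h|\le1$. The last inequality forces $|\lambda_h|\ge k/q$, so one point serves at most $q/k$ polynomials. There are thus at least $kq^k$ decoded points, and a fixed-length code needs at least $\frac k2\log d$ bits.

On the other hand, $\Psi_d(\theta)$ stays bounded as $q\to\infty$, so Theorem 1 gives expected length $\log d+O_k(1)$. Since $k$ is arbitrary, Theorem 1 fails for fixed-length codes, even up to a constant factor.

## 6 | Conclusion

Feasibility and unbiasedness can be combined on every compact convex set at essentially the bit cost of the Euclidean ball, and this cost cannot be lowered in the worst case. In high dimension, the same formula gives the optimal error floor of schemes that average feasible messages decoded without memory. Two questions remain open. Our codebooks can have exponential size, so efficient encoders for structured sets are still needed. The exact number of bits required for the rate $O(1/\sqrt T)$ is also undetermined.

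## Supporting Information

### S1 | Proof of Lemma 3

In this proof, information is measured in nats, and $\psi(\theta)=-\frac d2\ln(1-\theta^2)$. The plan is to maximise the excess of the least possible information over $\psi$, jointly in the weights and in $\theta$. The optimality conditions in these two variables will be incompatible unless $\theta=0$.

Fix distinct points $v_1,\dots,v_N\in\mathbb R^d$, and let $p$ range over all probability vectors on them. Define

$$\pi^0(p,\theta)=\theta\operatorname{diag}(p)+(1-\theta)pp^{\mathsf T},$$

$$\Omega=\Bigl\{\omega=\omega^{\mathsf T}:\ \sum_j\omega_{ij}=0,\ \ \sum_j\omega_{ij}v_j=0\ \text{ for all }i\Bigr\}.$$

The matrix $\pi^0(p,\theta)$ is the joint law of an exchangeable pair with marginal $p$ that satisfies the regression identity in (2). Hence the set of all such joint laws is

$$\mathcal C(p,\theta)=\{\pi\in\pi^0(p,\theta)+\Omega:\ \pi\ge0\text{ entrywise}\}.$$

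This set is nonempty and compact, and $\Omega$ depends on neither $p$ nor $\theta$. Let $I(\pi)$ be the mutual information of $\pi$, a continuous function, and put

$$J(p,\theta)=\min_{\pi\in\mathcal C(p,\theta)}I(\pi).$$

We must prove that $J\le\psi$.

**Step 1 (A maximiser exists).** We first show that $J$ is upper semicontinuous for $\theta<1$. Let $\pi=\pi^0(p,\theta)+\omega$ be optimal, and let $S$ be the support of $p$. Then $\omega$ vanishes outside $S\times S$. For $\varepsilon\in(0,1)$, the matrix

$$\pi^0(p,\theta)+(1-\varepsilon)\omega=(1-\varepsilon)\pi+\varepsilon\pi^0(p,\theta)$$

is strictly positive on $S\times S$. Therefore $\pi^0(p',\theta')+(1-\varepsilon)\omega\in\mathcal C(p',\theta')$ for all $(p',\theta')$ near $(p,\theta)$. Letting $(p',\theta')\to(p,\theta)$ and then $\varepsilon\to0$ proves upper semicontinuity.

Fix $\eta>0$. Since $0\le J\le\ln N$ and $\psi(\theta)\to\infty$ as $\theta\to1$, the function

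$$J(p,\theta)-\psi(\theta)-\eta\theta$$

attains its maximum at some $(p,\theta)$ with $\theta<1$. If $\theta=0$, the maximum is zero, because $pp^{\mathsf T}\in\mathcal C(p,0)$. Suppose, for a contradiction, that $\theta>0$. Discard the points with $p_i=0$. The pair $(p,\theta)$ remains a maximiser for the smaller configuration.

**Step 2 (An identity).** Let $\pi$ attain $J(p,\theta)$. All its entries are positive. Otherwise, a small move towards the positive matrix $\pi^0(p,\theta)$ would decrease $I$, since $s\ln s$ has slope $-\infty$ at zero.

Put $L_{ij}=\ln\bigl(\pi_{ij}/(p_ip_j)\bigr)$. Stationarity along $\Omega$ gives

$$\langle L,\omega\rangle=0\qquad\text{for all }\omega\in\Omega, \tag{6}$$

where the bracket is the entrywise inner product. For any $\pi'\in\mathcal C(p',\theta')$, expanding the logarithm gives $I(\pi')=\langle L,\pi'\rangle+D(\pi'\|\pi)-2D(p'\|p)$. By (6),

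$$I(\pi')=\langle L,\pi^0(p',\theta')\rangle+D(\pi'\|\pi)-2D(p'\|p). \tag{7}$$

In particular, $J(p,\theta)=\langle L,\pi^0(p,\theta)\rangle$.

**Step 3 (Varying $\theta$).** Put $\tau=\langle L,\operatorname{diag}(p)-pp^{\mathsf T}\rangle$. Taking $p'=p$ in (7) gives

$$J(p,\theta')\ge J(p,\theta)+(\theta'-\theta)\tau.$$

The differentiable function $\theta'\mapsto(\theta'-\theta)\tau-\psi(\theta')-\eta\theta'$ therefore has a maximum at the interior point $\theta$. Consequently,

$$\tau=\frac{d\theta}{1-\theta^2}+\eta. \tag{8}$$

**Step 4 (Varying $p$).** Let $\zeta_i$ be the value at $v_i$ of an affine function with mean zero and variance one under $p$. Put $s_i=p_i\zeta_i$ and $p^t=p+ts$, which is a probability vector for small $|t|$. For some constant $\ell$,

$$\langle L,\pi^0(p^t,\theta)\rangle=J(p,\theta)+\ell t+(1-\theta)t^2s^{\mathsf T}Ls,\qquad 2D(p^t\|p)=t^2+O(|t|^3).$$

To bound the remaining term of (7), take $g_{ij}=t(\zeta_i+\zeta_j)/(1+\theta)$. Every $\pi'\in\mathcal C(p^t,\theta)$ has both marginals equal to $p^t$, so

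$$\mathbb E_{\pi'}g=\frac{2t^2}{1+\theta}.$$

The regression identity gives $\sum_{i,j}\pi_{ij}\zeta_i\zeta_j=\theta$. Thus $\zeta_i+\zeta_j$ has mean zero and variance $2(1+\theta)$ under $\pi$, and

$$\ln\mathbb E_\pi e^g=\frac{t^2}{1+\theta}+O(|t|^3).$$

By Lemma 1(a), $D(\pi'\|\pi)\ge t^2/(1+\theta)-O(|t|^3)$, uniformly in $\pi'$. Substituting into (7) yields

$$J(p^t,\theta)\ge J(p,\theta)+\ell t+t^2\Bigl[(1-\theta)s^{\mathsf T}Ls-\frac\theta{1+\theta}\Bigr]-O(|t|^3).$$

Maximality of $p$ gives $J(p^t,\theta)+J(p^{-t},\theta)\le2J(p,\theta)$. Hence

$$s^{\mathsf T}Ls\le\frac\theta{1-\theta^2}. \tag{9}$$

**Step 5 (Counting dimensions).** Let $\zeta^1,\dots,\zeta^r$ be an orthonormal basis, in $L^2(p)$, of the affine functions with mean zero. Then $r\le d$. Put $s^l_i=p_i\zeta_i^l$ and

$$\omega=\operatorname{diag}(p)-pp^{\mathsf T}-\sum_{l=1}^rs^l(s^l)^{\mathsf T}.$$

For the vector $h$ of values of any affine function,

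$$(\omega h)_i=p_i\Bigl[h_i-\mathbb E_ph-\sum_l\zeta_i^l\,\mathbb E_p(\zeta^lh)\Bigr]=0.$$

Thus $\omega\in\Omega$. By (6) and (9),

$$\tau=\sum_{l=1}^r(s^l)^{\mathsf T}Ls^l\le\frac{d\theta}{1-\theta^2},$$

which contradicts (8).

The maximum in Step 1 is therefore zero, so $J(p,\theta)\le\psi(\theta)+\eta\theta$ everywhere. Letting $\eta\to0$ completes the proof. □

### S2 | Proof of Lemma 4

Write $\mathcal S=\{v_1,\dots,v_N\}$. Let $\mathcal K$ be the set of pairs $(K,c)$ in which $K$ is row-stochastic, $c\in\operatorname{conv}\mathcal S$, and

$$\sum_jK_{ij}v_j=\theta v_i+(1-\theta)c\qquad\text{for all }i.$$

This set is compact and convex.

Given an input law $p$, take the pair from Lemma 3 and let $c$ be the mean of $p$. If $p_i>0$, let $K_i$ be the law of $Y$ given $X=v_i$. If $p_i=0$, let $K_i$ be the mixture of the point mass at $v_i$, with weight $\theta$, and $p$, with weight $1-\theta$. Then $(K,c)\in\mathcal K$ and $I(p,K)\le\Psi_d(\theta)$.

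By Lemma 1(b) and the minimax theorem for continuous concave–convex functions on compact convex sets, a single $(K,c)\in\mathcal K$ satisfies $\max_pI(p,K)\le\Psi_d(\theta)$. Lemma 1(b) then gives $\mu$ with $D(K_i\|\mu)\le\Psi_d(\theta)$ for all $i$.

Finally, let $x=\sum_i\lambda_iv_i$ be a convex combination. The measure $\rho=\sum_i\lambda_iK_i$ has mean $\theta x+(1-\theta)c$, and $D(\rho\|\mu)\le\Psi_d(\theta)$ by convexity. □

### S3 | Proof of Lemma 5

We may assume that $\mu$ is positive on $\mathcal S$. Choose $k_{\max}\ge1$ with $2^{-k_{\max}}\le\min_v\mu(v)$. For $1\le k\le k_{\max}$, let $\mathcal N_k$ be the set supplied by Lemma 2.

A codeword is a pair $(y,k)$ with $y\in\mathcal N_k$, and it is decoded to $y$. Encode $k$ with a prefix-free code of length at most $2\log k+1$, followed by the index of $y$ in $\mathcal N_k$. With $w(k)=k-2\log k$, the total length is at most

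$$w(k)+5\log k+\log d+O(1). \tag{10}$$

Fix $x\in\mathcal Y$, the mean of some $\rho$ with $D(\rho\|\mu)\le b$. We claim that some distribution on codewords has $\mathbb Ey=x$ and $\mathbb Ew(k)\le b+2$.

Suppose not. Then $(x,b+2)$ lies outside the closed convex set $\operatorname{conv}\{(y,w(k))\}+\{0\}\times[0,\infty)$. Strict separation gives $u\in\mathbb R^d$ and $\lambda\ge0$ such that

$$\langle u,x\rangle-\lambda(b+2)>\langle u,y\rangle-\lambda w(k)\qquad\text{for every codeword }(y,k). \tag{11}$$

For $v\in\mathcal S$, put $H_v=\{y:\langle u,y\rangle\ge\langle u,v\rangle\}$. Let $k(v)$ be the least positive integer with $\mu(H_v)\ge2^{-k(v)}$. Since $\mathcal N_{k(v)}$ meets $H_v$, inequality (11) also holds with $(v,k(v))$ in place of $(y,k)$. Averaging over $v\sim\rho$ gives

$$\lambda\,\mathbb E_\rho w(k(v))>\lambda(b+2). \tag{12}$$

If the set $\{v:k(v)=j\}$ is nonempty, it is contained in $H_{v'}$, where $v'$ is its member with the smallest value of $\langle u,\cdot\rangle$. Its $\mu$-measure is therefore at most $2^{1-j}$. It follows that

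$$\mathbb E_\mu2^{w(k(v))}\le\sum_{j\ge1}\frac2{j^2}<4.$$

Lemma 1(a) now gives $\mathbb E_\rho w(k(v))\le b+2$. This contradicts (12) and proves the claim.

The encoder samples from the distribution of least Euclidean norm among those in the claim, which is a measurable choice. Since $w(k)\ge k/2-3$, we have $\mathbb Ek\le2b+10$. Taking expectations in (10) and applying Jensen's inequality gives the stated cost. □

### S4 | Proof of Lemma 6

We work in nats. Let $M(\lambda)=\mathbb Ee^{\lambda U_1}$ and $h=M'/M$. The function $M$ increases on $[0,\infty)$, and $h$ is an increasing bijection from $[0,\infty)$ to $[0,1)$.

Apply Lemma 1(a) to the joint law of $(U,Y)$ and the product of its marginals. Since $\|Y\|\le1$,

$$I(U;Y)\ge\sup_{\lambda\ge0}\{\lambda\theta-\ln M(\lambda)\}=\int_0^\theta h^{-1}(s)\,ds.$$

The radial function $x\mapsto\mathbb Ee^{\langle x,U\rangle}$ equals its own Laplacian, because $\|U\|=1$. Hence

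$$M''+\frac{d-1}\lambda M'=M.$$

By the Cauchy–Schwarz inequality, $M''/M\ge h^2$. Thus $(d-1)h(\lambda)/\lambda\le1-h(\lambda)^2$, that is,

$$h^{-1}(s)\ge\frac{(d-1)s}{1-s^2}.$$

Integration gives $I(U;Y)\ge-\frac{d-1}2\ln(1-\theta^2)$. □

### S5 | Proof of Theorem 1

**Part (a).** Choose $\theta'\in(\theta,1)$ with $\Psi_d(\theta')\le\Psi_d(\theta)+1$, and let $o$ be a relative interior point of $\mathcal X$. The compact set $o+(\theta/\theta')(\mathcal X-o)$ lies in the relative interior of $\mathcal X$. It is therefore contained in $\operatorname{conv}\mathcal S$ for some finite $\mathcal S\subseteq\mathcal X$.

Apply Lemmas 4 and 5 to $\mathcal S$ and $\theta'$. This gives a centre $c'\in\mathcal X$ and a feasible quantiser that is unbiased on

$$(1-\theta')c'+\theta'\operatorname{conv}\mathcal S\ \supseteq\ (1-\theta)c+\theta\mathcal X,\qquad c=\frac{(1-\theta')c'+(\theta'-\theta)o}{1-\theta}\in\mathcal X.$$

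Its cost is at most $B_d(\theta)$ when $C_0$ is large enough.

**Part (b).** Apply part (a) in $\mathbb R^{d+1}$ to the compact convex set

$$\widehat{\mathcal X}=\{(x,s):x\in\mathcal X,\ \|x\|^2\le s\le R^2\},$$

and let $(c,s_c)$ be its centre. To quantise $x=\theta x_0+(1-\theta)c$ with $x_0\in\mathcal X$, quantise the point $\bigl(x,\ \theta\|x_0\|^2+(1-\theta)s_c\bigr)$ and discard the last coordinate of the output.

The resulting quantiser is feasible and unbiased. The discarded coordinate is always at least $\|Q(x)\|^2$, so

$$\mathbb E\|Q(x)\|^2\le\theta\|x_0\|^2+(1-\theta)R^2. \tag{13}$$

Subtracting $\|x\|^2$ gives

$$\mathbb E\|Q(x)-x\|^2\le(1-\theta)\bigl[R^2-\|c\|^2+\theta\|x_0-c\|^2\bigr]\le4(1-\theta)R^2,$$

where the last step uses $\|x_0-c\|\le R+\|c\|$ and $\|c\|\le R$.

**Symmetric sets.** Suppose that $\mathcal X=-\mathcal X$. For $x\in\theta\mathcal X$, the encoder draws a uniform sign $\epsilon$ and sends it with one extra bit, which is absorbed in $C_0$. The output is

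$$\epsilon\,Q\bigl((1-\theta)c+\epsilon x\bigr).$$

It lies in $\mathcal X$ and has mean $x$. In part (b), inequality (13) is preserved with $x_0=x/\theta$, so (3) follows as before with $c=0$. □

### S6 | Proofs of Theorems 2 and 4

Rescale so that $R=1$, and let $U$ be uniform on the unit sphere.

For Theorem 2, give the quantiser the input $(1-\theta)c+\theta U$, and call its output $Y$. Unbiasedness gives $\mathbb E\langle U,Y\rangle=\theta$, and feasibility gives $\|Y\|\le1$. By Lemmas 1(c) and 6, the cost is at least $I(U;Y)\ge\Psi_{d-1}(\theta)$. □

For Theorem 4, take the losses $f_i(x)=-G\langle U,x\rangle$. Every decoded point $q$ satisfies $I(U;q)\le b$ by Lemma 1(c). Lemma 6 then implies

$$\mathbb E\langle U,q\rangle\le\sqrt{1-4^{-b/(d-1)}}.$$

The same bound holds for a fixed convex combination $\bar q$ of decoded points. Since $f(\bar q)-f^*=G(1-\langle U,\bar q\rangle)$ and $f(0)-f^*=G$, inequality (5) holds on average over $U$. It therefore holds for some value $u$. □

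### S7 | Proof of Theorem 3

Feasibility and the message length follow from Theorem 1(b). Put

$$W=(1-\gamma)I+\gamma A,\qquad\sigma^2=4(1-\theta)R^2,\qquad x^\circ=\theta x^*+(1-\theta)c\in\mathcal X_\theta.$$

The weight vector $y_t=W^t\mathbf 1$ is a convex combination of the vectors $A^s\mathbf 1$. Hence $y_{i,t}\ge\delta$ and $\sum_iy_{i,t}=n$. Define

$$\Phi_t=\sum_iy_{i,t}\|x_{i,t}-x^\circ\|^2.$$

Fix a round $t$ and condition on the past. We omit the index $t$ and mark quantities at time $t+1$ with a prime.

**Mixing.** The conditional mean of $z_i'$ is $\bar z_i=\sum_jW_{ij}y_jx_j/y_i'$. Since $W$ is column-stochastic, the weighted variance identity gives

$$\sum_iy_i'\|\bar z_i-x^\circ\|^2=\Phi-\Delta,\qquad\Delta=\sum_{i,j}W_{ij}y_j\|x_j-\bar z_i\|^2. \tag{14}$$

On every edge and self-loop, $W_{ij}y_j\ge\gamma a\delta$. Follow a simple path from $k$ to $i$, alternating edges and self-loops. This writes $x_k-\bar z_i$ as a signed sum of at most $2n$ distinct differences appearing in $\Delta$. By the Cauchy–Schwarz inequality,

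$$\|x_k-\bar z_i\|\le\sqrt{\frac{2n\Delta}{\gamma a\delta}}\qquad\text{for all }i,k. \tag{15}$$

**Quantisation.** The errors $q_j-x_j$ are conditionally independent and centred. By (3),

$$\sum_iy_i'\,\mathbb E\|z_i'-\bar z_i\|^2\le\gamma^2\sigma^2\sum_{i,j}\frac{A_{ij}^2y_j^2}{y_i'}\le\frac{\gamma^2\sigma^2n^2}\delta. \tag{16}$$

**Descent.** Nonexpansiveness of the projection, Assumption 2, (14) and (16) give

$$\mathbb E\Phi'\le\Phi-\Delta+\frac{\gamma^2\sigma^2n^2}\delta+\frac{n\alpha^2G^2}\delta-2\alpha\sum_i\bigl(\mathbb Ef_i(z_i')-f_i(x^\circ)\bigr).$$

By Jensen's inequality and (15),

$$\mathbb Ef_i(z_i')\ge f_i(\bar z_i)\ge f_i(x_k)-G\sqrt{\frac{2n\Delta}{\gamma a\delta}}.$$

Maximising over $\Delta\ge0$ shows that

$$2\alpha nG\sqrt{\frac{2n\Delta}{\gamma a\delta}}-\Delta\le\frac{2n^3\alpha^2G^2}{\gamma a\delta}.$$

Combine these three inequalities, sum over $t$, and divide by $2\alpha nT$. Since $\Phi_0\le4nR^2$,

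$$\frac1T\sum_{t=0}^{T-1}\mathbb Ef(x_{k,t})-f(x^\circ)\le\frac{2R^2}{\alpha T}+\frac{3\kappa\alpha G^2}{2\gamma}+\frac{\kappa\gamma^2\sigma^2}{2\alpha}.$$

The choice of $\gamma$ ensures that $\gamma^2\sigma^2\le4R^2/T$. With the stated $\alpha$ and $\kappa\ge1$, the right-hand side is at most $\frac{11}2\kappa GR/\sqrt{\gamma T}$.

**Output.** The vectors $q_{k,t}-x_{k,t}$ are martingale differences, so

$$\mathbb E\Bigl\|\bar q_k-\frac1T\sum_{t=0}^{T-1}x_{k,t}\Bigr\|\le\frac\sigma{\sqrt T}\le\frac{2R}{\sqrt T}.$$

Convexity and the Lipschitz property now give

$$\mathbb Ef(\bar q_k)-f(x^\circ)\le\frac{8\kappa GR}{\sqrt{\gamma T}}.$$

Finally, $f(x^\circ)-f^*\le(1-\theta)(f(c)-f^*)$, and $1/\sqrt{\gamma T}$ equals the maximum in (4). □
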